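# Near-Optimal Recovery of Convex Clusters in Every Dimension and at Every Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the exact recovery, through label queries, of $k$ clusters of $n$ points in $\mathbb R^m$ with convex hull margin $\gamma$. The best known query bound multiplies $\log n$ by roughly $k^2m^5(1+1/\gamma)^m$. We show that the cost of the margin is in fact additive. Our polynomial-time algorithm makes $O(km\log n)$ queries plus a number independent of $n$, and the coefficient $km$ is optimal at every margin. For $\gamma\le1$ the additive term is $k^2(O(1)/\gamma)^{(m-1)/2}$, whose exponent is optimal. For arbitrary $\gamma$ we determine this term, within a factor $O(km\log(2+m/\gamma))$, through a single geometric quantity. As a consequence, the query complexity is polynomial in the dimension if and only if $\gamma=\Omega(\sqrt m)$. For $\gamma\ge\sqrt m$ our upper and lower bounds agree up to an absolute constant.

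## 1 Introduction

We study active cluster recovery in the model of Ashtiani et al. [2016]. A set $X\subset\mathbb R^m$ of $n$ points has a hidden partition $\mathcal C=(C_1,\dots,C_k)$, and an oracle reveals the cluster of any point we choose. An algorithm must output $\mathcal C$, and is charged for each query.

Saving queries requires some separation between the clusters. Ashtiani et al. [2016] assumed separation by balls, and Bressan et al. [2020] by ellipsoids. Bressan et al. [2021] generalized both assumptions, and the SVM margin, with the *convex hull margin*. It allows each cluster an arbitrary convex shape and its own unknown seminorm. Their main theorem gives a polynomial-time algorithm that, under margin $\gamma$, makes with high probability

$$O\big(k^2m^5(1+1/\gamma)^m\log(1+1/\gamma)\log n\big)\tag{1}$$

queries; see also the journal version [Bressan et al., 2024]. The known lower bound has exponent $(m-1)/2$ in $1/\gamma$ and does not grow with $n$ [Bressan et al., 2020, 2022]. To our knowledge this gap has remained open. What is the right exponent, and must the exponential cost be paid $\log n$ times?

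We answer both questions, treating none of $k,m,\gamma,n$ as a constant.

1. We give a polynomial-time algorithm that always recovers $\mathcal C$ and, for $\gamma\le1$, makes
$$O\big(km\log n+k^2(c_1/\gamma)^{(m-1)/2}\big)$$
queries with high probability, where $c_1$ is an absolute constant (Theorem 1). Both the coefficient $km$ and the exponent $(m-1)/2$ are optimal (Theorem 3).

2. We identify the quantity that governs the additive term at every margin. It is the largest size $N$ of a set in which each point has margin $\gamma$ from the others (Definition 2). The additive term lies between $\Omega(kN)$ and $O(k^2Nm\log(2+m/\gamma))$. By an entropy argument we prove $N\le\frac32(m+1)(1+1/\gamma)^{(m+1)/2}$ (Theorem 2). So for every $\gamma$ the exponential factor in (1) can be replaced by essentially its square root, with no loss in the base.

3. We locate the margin at which the problem becomes easy in high dimension. Polynomially many queries in $k,m,\log n$ suffice if and only if $\gamma=\Omega(\sqrt m)$ (Corollary 1). For $\gamma\ge\sqrt m$ and $n\ge km$, the query complexity is $\Theta(km\log(2+\frac n{km}))$. At $\gamma=\sqrt m$, the bound (1) still contains a factor $e^{\Theta(\sqrt m)}$.

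We leave open whether the additive term is linear or quadratic in $k$, and we do not determine the exact base of the exponential.

**Additional related work.** Bressan et al. [2022] find the rough shapes of the clusters with $O(k^2m^2\log n)$ label queries, and then finish with stronger *seed* queries. We share their idea of learning rough shapes first, but use only label queries. Inferring labels from an expanded convex hull is due to Bressan et al. [2021], and our nets play the role of the monochromatic cells of Bressan et al. [2020]. We also use the reweighting method of Clarkson [1995], backwards analysis [Seidel, 1993], and the selective sampling of Cohn et al. [1994]. The quantity $N$ is a geometric instance of the slicing dimension [Kivinen, 1995], a relative of the star number [Hanneke and Yang, 2015].

The exponent $(m-1)/2$ and the scale $\sqrt m$ are familiar from the approximation of a *known* convex body by polytopes [Barvinok, 2014; Naszódi et al., 2020]. From the latter paper we borrow the comparison between a cap of a body and a cap of its polar. Our upper bounds on $N$ for large margins use the rank argument of Alon [2009].

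## 2 Preliminaries and notation

An instance is a pair $(X,O)$, where the oracle $O$ returns the index of the cluster containing a given point of $X$. Clusters may be empty. The algorithm knows $k$ and $\gamma$, and we assume $k,m\ge2$. Our upper bounds extend to same-cluster queries at the price of a factor $k$. All hidden constants are absolute. Running times refer to rational inputs. We write

$$\Lambda=km\log\Big(2+\frac n{km}\Big).$$

**Definition 1** (Convex hull margin, Bressan et al., 2021). The clustering $\mathcal C$ has convex hull margin $\gamma>0$ if each $C_i$ admits a pseudometric $d_i$, induced by a seminorm, such that $d_i(X\setminus C_i,\operatorname{conv}C_i)>\gamma\operatorname{diam}_{d_i}(C_i)$. The empty set has diameter $0$ and is at distance $\infty$ from everything.

It is convenient to eliminate the seminorms. For a finite set $S$ with $K=\operatorname{conv}S$, define the *relative distance*

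$$r(x,S)=\min\{\eta\ge0:\ x\in K+\eta(K-K)\},$$

with $r(x,S)=\infty$ if no such $\eta$ exists. It is the value of a linear program, and it does not increase when $S$ grows. Separating $x$ from $K+\eta(K-K)=(1+\eta)K-\eta K$ by a hyperplane shows that

$$r(x,S)>\eta\iff\text{some affine }f\text{ has }|f|\le1\text{ on }S\text{ and }f(x)>1+2\eta.\tag{2}$$

**Lemma 1.** *$\mathcal C$ has convex hull margin $\gamma$ if and only if $r(x,C_i)>\gamma$ for all $i$ and all $x\in X\setminus C_i$.*

*Proof.* We may assume $\emptyset\ne C_i\ne X$. If $r(x,C_i)\le\gamma$, then $x=y+\gamma(y'-y'')$ with $y,y',y''\in\operatorname{conv}C_i$, which violates Definition 1 for every seminorm. Conversely, choose $f_x$ as in (2) for each $x\in X\setminus C_i$, and let $d_i(y,z)=\max_x|f_x(y)-f_x(z)|$. Then $C_i$ has diameter at most $2$, and each such $x$ is at distance more than $2\gamma$ from $\operatorname{conv}C_i$. ∎

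Hence, if $S\subseteq C_i$ and $x\in X$ has $r(x,S)\le\gamma$, then $x\in C_i$. This is the only rule by which we infer labels.

**Definition 2** (Independent sets). A finite set $P\subset\mathbb R^m$ is *$\gamma$-independent* if $r(x,P\setminus\{x\})>\gamma$ for every $x\in P$. We let $N=N(m,\gamma)$ be the largest size of such a set.

For such a $P$, rescaling the functions in (2) gives affine functions $f_x$ with

$$f_x(x)=1,\qquad |f_x(y)|<\frac1{1+2\gamma}\quad\text{for distinct }x,y\in P.\tag{3}$$

**Lemma 2** (after Alon, 2009). *Let $d\ge1$ be an integer and $R=\binom{m+d}d$. If $(1+2\gamma)^{2d}\ge2R$, then $N\le2R$. In particular, $N\le2(m+1)$ whenever $\gamma\ge\sqrt m$.*

*Proof.* Let $P$ be $\gamma$-independent with $|P|=t$. The matrix $A=(f_x(y)^d)_{x,y\in P}$ has rank at most $R$, the dimension of the space of polynomials of degree at most $d$. By Cauchy–Schwarz on its singular values,
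$$t^2=(\operatorname{tr}A)^2\le R\|A\|_F^2\le R\big(t+t^2(1+2\gamma)^{-2d}\big)\le Rt+t^2/2.$$
The last claim is the case $d=1$. ∎

## 3 Cluster recovery with an additive cost for the margin

In this section we present our algorithm, LazyRec, and its guarantees.

**Theorem 1.** *Suppose that the clustering of $(X,O)$ has convex hull margin $\gamma$. Then LazyRec always outputs $\mathcal C$ and runs in polynomial time. In the appropriate setting of Section 3.2, its expected number of queries is*

- *(i) $O\big(\Lambda+k^2(c_1/\gamma)^{(m-1)/2}\big)$ if $\gamma\le1$, where $c_1$ is an absolute constant;*
- *(ii) $O\big(\Lambda+k^2N(m,\gamma)\,m\log(2+m/\gamma)\big)$ for every $\gamma>0$;*
- *(iii) $O(\Lambda)$ if $\gamma\ge\sqrt m$.*

*Each bound also holds with probability $1-\delta$ after adding $O(km\log(1/\delta))$.*

The algorithm needs to know neither $N$ nor $c_1$. Interleaving two settings achieves the better of (i) and (ii).

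Let us explain the difficulty. By Lemma 2, a sample of $O(km)$ points brings a constant fraction of $X$ within relative distance $\sqrt m$ of the sampled part of *some* cluster. So $O(km\log n)$ queries cover $X$ roughly, and one would like to refine this cover once, at a cost independent of $n$. However, points may be covered by the wrong cluster. When they are discovered, their own cluster can grow by an arbitrary factor, and its refinement is lost. Refining after every such event would again multiply the two costs.

LazyRec makes covered points wait, and refines on a fixed schedule. Each point can be delayed only once per cluster and per level of precision. As a result, $O(k)$ refinements at full precision suffice, whatever the value of $n$.

### 3.1 LazyRec and delayed refinement

The algorithm has levels $\gamma=\gamma_0<\gamma_1<\dots<\gamma_L$ with $\gamma_L\ge\sqrt m$, and positive integer periods $T_1,\dots,T_L$. It maintains sets $S_i\subseteq C_i$ and a set $Y$ of remaining points. Each $x\in Y$ has a weight $w(x)$ and, for each $i\in[k]$, a threshold $\theta_i(x)\in\{\gamma_0,\dots,\gamma_L\}$. We call $x$ *awake* if $r(x,S_i)>\theta_i(x)$ for all $i$. Let $h=2k(m+1)$ and $s=32h$.

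> **LazyRec$(X,O,\gamma)$**
>
> Start with $Y=X$, $S_i=\emptyset$, $w\equiv1$, $\theta_i\equiv\gamma_L$ and $c=0$. While $|Y|>h$, perform a *round*:
>
> 1. Draw $s$ independent points from $Y$, with probabilities proportional to $w$. Query each in turn, and add it to the set $S_i$ of its cluster.
> 2. Let $p$ be the fraction of the weight of $Y$ now carried by awake points. Then, for each $i$, give label $i$ to every $x\in Y$ with $r(x,S_i)\le\gamma$, and remove it from $Y$.
> 3. If $p\le1/2$, the round is a *tick*. In that case increase $c$ by one, double the weights of the awake points, and release, in increasing order, all levels $\ell\in[L]$ such that $T_\ell$ divides $c$.
>
> To *release* level $\ell$, form for each $i$ the *batch* $\{x\in Y:\theta_i(x)=\gamma_\ell,\ r(x,S_i)\le\gamma_\ell\}$, and set $\theta_i(x)=\gamma_{\ell-1}$ on it.
>
> When the loop ends, query all of $Y$.

A draw in step 1 is *useful* if the point is awake just before being added. A useful draw $x\in C_i$ is *coarse* if $\theta_i(x)=\gamma_L$, and *fine* otherwise. The next lemma reduces the analysis to counting fine draws. Put

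$$\lambda=\Big\lceil\log_2\Big(2+\frac n{km}\Big)\Big\rceil,\qquad c^*=1+3\Big(\lambda+k\sum_{\ell=1}^LT_\ell\Big).$$

**Lemma 3** (Delayed refinement). *There are at most $c^*$ ticks. If no execution has more than $F$ fine draws, then with probability at least $1-\delta$ the number of rounds is $O(c^*+F/s+\log(1/\delta))$. This remains true if further points of $C_i$ are added to $S_i$ at the end of any round.*

*Sketch of the proof.* A remaining point misses at most $T_\ell$ doublings for each cluster and level $\ell$, whereas a tick multiplies the total weight by at most $3/2$. This bounds the ticks. In any other round most of the weight stays awake, so we expect many useful draws. By Lemma 2 few of them are coarse. The full proof is in Appendix A. ∎

### 3.2 The cost of a release

We use three settings. When $L\ge1$, we always take

$$T=\lceil\lambda/k\rceil+L,\qquad T_\ell=\lceil T\,2^{-(\ell-1)/4}\rceil.\tag{4}$$

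**The plain setting** ($\gamma\ge\sqrt m$). We let $L=0$. There are no releases and no fine draws.

**The ladder setting** ($\gamma\le1$). We let $L=1+\lfloor\log_2(1/\gamma)\rfloor$, with $\gamma_\ell=2^\ell\gamma$ for $\ell<L$ and $\gamma_L=\sqrt m$. The fine draws from one batch all lie close to a fixed convex set, but each is far from the hull of that set and the earlier draws. This is a variant of convexified packing [Artstein et al., 2004], and we bound it as follows.

**Lemma 4** (Chains are short). *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $S\subset\mathbb R^m$ be finite, $0<\eta\le1$ and $\eta'\ge\eta$. Suppose that for all $j\in[t]$,*
$$r(x_j,S)\le\eta'\qquad\text{and}\qquad r(x_j,S\cup\{x_1,\dots,x_{j-1}\})>\eta.$$
*Then $t\le8m^2\,(\eta'/\eta)\,\big(2/(c_0\eta)\big)^{(m-1)/2}$.*

*Sketch of the proof.* Consider the difference body of the growing hull. Each point either enlarges its volume, or shrinks the volume of its polar, by a fraction of about $\eta^{(m+1)/2}$. The logarithms of both volumes change by only $O(m\eta')$ in total. The full proof is in Appendix B. ∎

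**The net setting** ($\gamma<\sqrt m$). We let $L=1$ and $\gamma_1=\sqrt m$, and add one step after each release. Let $D_i=\operatorname{conv}S_i-\operatorname{conv}S_i$. From the batch of cluster $i$, greedily select a maximal subset $Z_i$ such that $z-z'\notin\gamma D_i$ for distinct $z,z'\in Z_i$. Label $Z=\bigcup_iZ_i$ with the procedure Scan below, and add each point of $Z$ to the set $S_j$ of its cluster.

Scan$(Z)$ visits $Z$ in uniformly random order. If the current point is within relative distance $\gamma$ of the already visited points of some cluster, it receives that label. Otherwise it is queried.

**Lemma 5.** *If $|Z|\le kM$ with $M\ge1$, then the number $q$ of queries made by Scan$(Z)$ satisfies $\mathbb E\,2^q\le\exp(kN(1+\ln M))$.*

*Proof.* Let $I_t$ indicate a query at position $t$. Condition on the points in the later positions. This fixes $I_{t+1},I_{t+2},\dots$ and the set of the first $t$ points, and the $t$-th point is uniform in that set. Within each cluster, the points of that set which would be queried in position $t$ are $\gamma$-independent. So $I_t=1$ with conditional probability at most $\min(1,kN/t)$. Hence
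$$\mathbb E\,2^q\le\prod_{t\le|Z|}\big(1+\min(1,kN/t)\big)\le\exp(kN(1+\ln M)).\qquad∎$$

Theorem 1 follows from these three lemmas; see Appendix C. Note also that Scan$(X)$ alone recovers $\mathcal C$ with $O(kN\log n)$ expected queries, which is preferable when $k$ is very large.

## 4 The size of independent sets

We now make bound (ii) explicit.

**Theorem 2.**

*(a) For every $\gamma>0$,*
$$\Big(1+\frac1{4\gamma(1+\gamma)}\Big)^{\frac{m-1}2}\le N(m,\gamma)\le\frac32(m+1)\Big(1+\frac1\gamma\Big)^{\frac{m+1}2}.$$

*(b) If $1\le\gamma\le\sqrt m$, then $N(m,\gamma)\le(1+2\gamma)^{6m/\gamma^2}$.*

*(c) If $m\ge4$, then $N(m,\gamma)\ge(\sqrt m/2)^{\sqrt m/(4+2\gamma)}$.*

*Sketch of the proof.* The lower bounds come from classical constructions, namely spherical codes and the designs of Nisan and Wigderson [1994]. Part (b) follows from Lemma 2.

The upper bound in (a) resembles the bound of Rankin [1955] for spherical codes. However, the matrix in (3) need not be a Gram matrix, so there are no spherical caps to pack. We instead maximize an entropy functional over distributions on the signed points. The rank of the matrix rules out an interior maximum, which forces the optimal distribution to have a heavy atom. The first-order conditions at this atom give the bound. The full proof is in Appendix D. ∎

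In particular, for every $\gamma>0$, the bound (1) can be replaced by

$$O\Big(km\log n+k^2m^2(1+1/\gamma)^{(m+1)/2}\log(2+m/\gamma)\Big).$$

## 5 Lower bounds

Both kinds of terms in Theorem 1 are necessary, even for algorithms that may err and have unlimited time.

**Theorem 3.** *Let $\gamma>0$ and $n\ge km$. Suppose that an algorithm outputs $\mathcal C$ with probability at least $2/3$ on every instance with at most $n$ points and convex hull margin $\gamma$. Then on some such instance it makes $\Omega(\Lambda+\min(n,kN))$ queries in expectation.*

*Sketch of the proof.* For the second term we hide a singleton cluster, as Bressan et al. [2020, 2021] do, here among $k-1$ independent sets. For the first, we place points in geometric progression on a hyperbola. Every split into a prefix and a suffix has margin $\gamma$, since the two clusters may measure distance along different axes. We combine $\Omega(km)$ independent copies of this search problem. The full proof is in Appendix E. ∎

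For $\gamma\le1$, Theorem 2(a) gives $N\ge(1/(8\gamma))^{(m-1)/2}$. So the exponent in Theorem 1(i) is optimal in every dimension $m\ge2$. For large margins we obtain a threshold.

**Corollary 1.** *Let $\gamma=\gamma(m)$. Clusterings with convex hull margin $\gamma$ can be recovered with $\operatorname{poly}(k,m,\log n)$ expected queries if and only if $\gamma=\Omega(\sqrt m)$.*

*Proof.* Suppose $\gamma\ge a\sqrt m$ for a constant $a>0$. For large $m$, either Theorem 1(iii) applies, or Theorem 2(b) gives $N\le(1+2\sqrt m)^{6/a^2}$ and we use Theorem 1(ii). Conversely, suppose $\gamma/\sqrt m\to0$ along a subsequence. There $N=m^{\omega(1)}$ by Theorem 2(c), and we apply Theorem 3 with $k=2$ and $n=2^m$. ∎

# APPENDIX

## A Proof of Lemma 3

### Step 1: there are few ticks

Let $\Delta=k\sum_\ell T_\ell$. Suppose that $x\in Y$ is not awake when the weights are doubled. It has just survived step 2, so for some $i$ and some $\ell\ge1$,
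$$\gamma<r(x,S_i)\le\theta_i(x)=\gamma_\ell.$$
Charge this missed doubling to $(i,\ell)$. Since $r(x,S_i)$ never increases, $\theta_i(x)$ is lowered at the next release of level $\ell$, unless $x$ has left $Y$. Thresholds never increase, so $x$ charges $(i,\ell)$ at most $T_\ell$ times. After $c$ ticks, every point of $Y$ therefore has weight at least $2^{c-\Delta}$.

A tick multiplies the total weight by at most $1+p\le3/2$, and the other rounds do not increase it. If the loop continues after tick $c$, then $|Y|>h$, and so
$$h\,2^{c-\Delta}<n(3/2)^c.$$
As $\log_2(4/3)>1/3$ and $\log_2(n/h)\le\lambda$, this gives $c<3(\lambda+\Delta)$. Thus there are at most $c^*$ ticks.

### Step 2: there are few coarse draws

Condition on the history before a round, and let $x_1,\dots,x_s$ be its draws. Fix $t\le s$. Call an index $a\le t$ *exposed* if $x_a$ has relative distance more than $\gamma_L$ from
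$$\{x_b:\ b\le t,\ b\ne a,\ x_b\text{ is in the cluster of }x_a\}.$$
Within each cluster, the exposed indices give distinct points forming a $\gamma_L$-independent set. By Lemma 2, at most $h$ indices are exposed.

If draw $t$ is coarse, then $t$ is exposed, since all earlier draws have been added to their sets $S_i$. By exchangeability this has probability at most $h/t$. The expected number of coarse draws in the round is thus at most
$$\sum_{t=1}^s\min(1,h/t)\le h(1+\ln32)<s/7.$$

### Wrap-up

During step 1, weights and thresholds are fixed and the set of awake points shrinks. Given the earlier draws, a draw is useful with probability equal to the current awake fraction of the weight. This fraction is at least its final value $p$. So the expected number of useful draws in the round is at least $s\,\mathbb Ep$.

Let $p_j$ be the value of $p$ in round $j$, and $F_j$ the number of fine draws in that round. Put $\zeta_j=p_j-F_j/s$, with $\zeta_j=0$ once the loop has ended. Then $\zeta_j\in[-1,1]$, and by Step 2 its expectation given the previous rounds is at most $1/7$.

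Take an integer $R\ge5c^*+10F/s$. If at least $R$ rounds are performed, then $p_j>1/2$ in all but $c^*$ of the first $R$. Hence
$$\sum_{j\le R}\zeta_j\ge\frac{R-c^*}2-\frac Fs\ge\frac{2R}5>\frac R7+\frac R4.$$
By the Azuma–Hoeffding inequality, this has probability at most $e^{-R/32}$. ∎

## B Proof of Lemma 4

**Preliminaries.** We write $|Q|$ for the volume of a convex body, $Q^\circ$ for its polar, and $\omega_d$ for the volume of the Euclidean unit ball of $\mathbb R^d$. Note that $\omega_d\le2\omega_{d-1}$. In dimension zero all volumes equal $1$. We use two classical inequalities; see Naszódi et al. [2020, Section 10] for references.

- (Blaschke–Santaló.) Every origin-symmetric convex body $D\subset\mathbb R^d$ satisfies $|D||D^\circ|\le\omega_d^2$.
- (Bourgain and Milman, 1987.) There is an absolute constant $c_0\in(0,1]$ such that every convex body $Q\subset\mathbb R^d$ with the origin in its interior satisfies $|Q||Q^\circ|\ge c_0^d\omega_d^2$.

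For an origin-symmetric convex body $D$, let $\Psi(D)=\ln(|D|/|D^\circ|)$. This function is increasing under inclusion.

### Step 1: the gain from one point

Let $D\subseteq D'$ be origin-symmetric convex bodies in $\mathbb R^d$, where $1\le d\le m$, and suppose $D'\not\subseteq(1+\eta)D$. We claim that

$$\Psi(D')-\Psi(D)\ge\frac\xi2,\qquad\text{where }\ \xi=\frac\eta m\Big(\frac{c_0\eta}2\Big)^{\frac{m-1}2}.\tag{5}$$

The argument adapts the two cones in Lemma 7 of Naszódi et al. [2020].

Choose $e\in\partial D$ with $(1+\eta)e\in D'$. The left side of (5) is invariant under invertible linear maps. So we may take coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ in which $e=(0,1)$ and $D\subseteq\{|z|\le1\}$. Let $Q=\{y:(y,1)\in D'\}$. Since $e$ is interior to $D'$, the origin is interior to $Q$.

The cone with base $Q\times\{1\}$ and apex $(1+\eta)e$ lies in $D'$, and its interior misses $D$. The same holds for its reflection in the origin. Hence
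$$\alpha:=\frac{|D'|}{|D|}-1\ge\frac{2\eta|Q|}{d\,|D|}.$$

Now let $(y,z)\in D$. The segment from this point to $(1+\eta)e$ lies in $D'$ and meets height $1$, which shows that $\eta y/(1+\eta-z)\in Q$. So every $u\in Q^\circ$ satisfies $\eta\langle u,y\rangle+z\le1+\eta$. In other words,
$$\frac{(\eta u,1)}{1+\eta}\in D^\circ\quad\text{for all }u\in Q^\circ.$$
These points and $(0,1)\in D^\circ$ span a cone in $D^\circ$ of volume $\frac1d\big(\frac\eta{1+\eta}\big)^d|Q^\circ|$. Its interior misses $(D')^\circ$, which lies in $\{|z|\le1/(1+\eta)\}$. Using its reflection too, and $\eta\le1$,
$$\beta:=1-\frac{|(D')^\circ|}{|D^\circ|}\ge\frac{2(\eta/2)^d|Q^\circ|}{d\,|D^\circ|}.$$

The two classical inequalities now give
$$\alpha\beta\ge\frac{4\eta}{d^2}\Big(\frac\eta2\Big)^d\,\frac{c_0^{d-1}\omega_{d-1}^2}{\omega_d^2}\ge\frac{\eta^2}{2d^2}\Big(\frac{c_0\eta}2\Big)^{d-1}\ge\frac{\xi^2}2.$$
Therefore $\frac{1+\alpha}{1-\beta}\ge1+\alpha+\beta\ge1+2\sqrt{\alpha\beta}\ge1+\xi$. Since $\xi\le1$, taking logarithms proves (5).

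### Step 2: summing the gains

Assume $t\ge1$. All the $x_j$ lie in the affine hull of $S$, whose dimension $d$ is positive because $0<r(x_1,S)<\infty$. We work in this hull. Let $K_j=\operatorname{conv}(S\cup\{x_1,\dots,x_j\})$ and $D_j=K_j-K_j$.

By (2), some affine $f$ has $|f|\le1$ on $K_{j-1}$ and $f(x_j)>1+2\eta$. The interval $f(K_{j-1})$ has some length $b\le2$, and $f(K_j)$ has length more than $b+2\eta\ge(1+\eta)b$. So $D_j\not\subseteq(1+\eta)D_{j-1}$, and (5) applies at every step.

On the other hand $K_t\subseteq K_0+\eta'D_0$, so $D_t\subseteq(1+2\eta')D_0$. Hence
$$t\xi/2\le\Psi(D_t)-\Psi(D_0)\le2d\ln(1+2\eta')\le4m\eta',$$
which is the claimed bound. ∎

## C Proof of Theorem 1

**Correctness and running time.** Every label is either queried or inferred by Lemma 1, so the output is $\mathcal C$. Each round removes its draws from $Y$, so there are at most $n$ rounds, and the weights are integers of at most $n+1$ bits. A round solves polynomially many linear programs, each computing a relative distance or testing membership in $\gamma D_i$. The number $L$ is polynomial in the encoding length of $\gamma$. So the running time is polynomial.

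**Query bounds.** By Lemma 3, with probability at least $1-\delta$ the number of queries made outside Scan is

$$O\big(km\,c^*+F+km\log(1/\delta)\big).\tag{6}$$

We prove the high-probability statements. The bounds in expectation follow by integrating the tails.

In the plain setting $c^*=1+3\lambda$ and $F=0$. This proves (iii), and also (ii) for $\gamma\ge\sqrt m$.

In the other two settings we use (4) and $\sum_{\ell\ge1}2^{-(\ell-1)/4}<7$. These give $\sum_\ell T_\ell\le7T+L\le8T$. Since $\lambda\le kT$, we get $c^*\le28kT$. Consequently

$$km\,c^*=O(\Lambda+k^2mL),\qquad\text{and level }\ell\text{ is released at most }28k\,2^{(\ell-1)/4}\text{ times}.\tag{7}$$

**The ladder setting.** A fine draw $x\in C_i$ has $\theta_i(x)=\gamma_{\ell-1}$ for some $\ell\in[L]$. Assign it to the batch that set this threshold.

Fix a batch of cluster $i$ and level $\ell$, and let $S$ be the value of $S_i$ when it was formed. Let $x_1,\dots,x_t$ be the fine draws assigned to it, in order. All of them satisfy $r(x_j,S)\le\gamma_\ell$. When $x_j$ is drawn it is awake, and $S_i$ contains $S\cup\{x_1,\dots,x_{j-1}\}$. So Lemma 4 applies with $\eta=\gamma_{\ell-1}=2^{\ell-1}\gamma\le1$ and $\eta'=\gamma_\ell$.

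We have $\eta'/\eta\le2\sqrt m$ at every level, because $\gamma_{L-1}>1/2$. Since $m\ge2$, it follows that
$$t\le B\,2^{-(\ell-1)/2},\qquad\text{where }\ B=16m^{5/2}\Big(\frac2{c_0\gamma}\Big)^{\frac{m-1}2}.$$
A release creates $k$ batches. By (7), the number of fine draws in any execution is at most
$$\sum_{\ell=1}^Lk\cdot28k\,2^{(\ell-1)/4}\cdot B\,2^{-(\ell-1)/2}\le196k^2B.$$
Finally, $mL=O(m\gamma^{-1/2})=O(B)$, and $B\le(c_1/\gamma)^{(m-1)/2}$ for an absolute constant $c_1$. Substituting into (6) proves (i).

**The net setting.** We first show that $F=0$. Let $x\in C_i$ belong to a batch of cluster $i$. By maximality, some $z\in Z_i$ has $x-z\in\gamma D_i$. Since $D_i$ is symmetric and $S_i\subseteq C_i$, we have $r(z,C_i)\le\gamma$. So $z\in C_i$ by Lemma 1, and $z$ is added to $S_i$. From then on $r(x,S_i)\le\gamma$, so $x$ is never awake again and cannot be a fine draw.

Next we bound the nets. Suppose the batch of cluster $i$ is nonempty, and fix a point $y$ that was in $S_i$ when the batch was formed. The batch lies in $y+(1+\sqrt m)D_i$. The sets $z+\frac\gamma2D_i$, for $z\in Z_i$, are disjoint and lie in $y+(1+\sqrt m+\frac\gamma2)D_i$. Comparing volumes in their affine hull gives
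$$|Z_i|\le M:=(1+4\sqrt m/\gamma)^m.$$

By (7), Scan is called at most $28k$ times, each time with fresh randomness. Applying Lemma 5 conditionally to each call, their total cost $q$ satisfies $\mathbb E\,2^q\le\exp(28k^2N(1+\ln M))$. By Markov's inequality, with probability at least $1-\delta$,
$$q=O\big(k^2Nm\log(2+m/\gamma)+\log(1/\delta)\big).$$
Adding (6), with $\delta/2$ in both bounds, proves (ii). ∎

## D Proof of Theorem 2

We begin with the upper bound in (a). Let $P$ be $\gamma$-independent with $|P|=t$, and put $d=m+1$ and $\varepsilon=1/(1+2\gamma)$. We may assume $2t\ge d$.

The matrix $A=(f_x(y))_{x,y\in P}$ from (3) has rank at most $d$. Let
$$\bar A=\frac{A+A^\top}2,\qquad G=\begin{pmatrix}\bar A&-\bar A\\-\bar A&\bar A\end{pmatrix}.$$
The symmetric matrix $G$ has unit diagonal, its other entries are at most $\varepsilon$, and all its entries sum to zero. Its quadratic form is $(u',u'')\mapsto(u'-u'')^\top A(u'-u'')$, which vanishes on a subspace of codimension at most $d$.

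Consider the probability vectors $\mu\in\mathbb R^{2t}$ with all $\mu_a\le1/d$. With $v=(1-\varepsilon)(1-1/d)$, each of them satisfies

$$(G\mu)_a\le\mu_a+\varepsilon(1-\mu_a)\le1-v\quad\text{for all }a.\tag{8}$$

Hence $V(\mu):=1-\mu^\top G\mu\ge v>0$. Fix $p>d/2$, and among these vectors let $\mu$ maximize
$$\Phi(\mu)=H(\mu)-p\ln V(\mu),\qquad H(\mu)=-\sum_a\mu_a\ln\mu_a.$$
All $\mu_a$ are positive, since otherwise moving toward the uniform vector would increase $\Phi$ with infinite slope. Write $H$ and $V$ for the values at $\mu$.

### Step 1: some coordinate of $\mu$ equals $1/d$

Suppose not. Then for every $u$ with $\sum_au_a=0$, the second derivative of $\Phi$ in direction $u$ is nonpositive:
$$-\sum_a\frac{u_a^2}{\mu_a}+\frac{2p\,u^\top Gu}V+\frac{4p\,(u^\top G\mu)^2}{V^2}\le0.$$
For $g\in\mathbb R^{2t}$ let $u(g)=\sum_ag_a\sqrt{\mu_a}\,(e_a-\mu)$, where the $e_a$ are the standard basis vectors. Its coordinates sum to zero, and
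$$\sum_a\frac{u(g)_a^2}{\mu_a}=\|g\|_2^2-\Big(\sum_ag_a\sqrt{\mu_a}\Big)^2\le\|g\|_2^2.$$
So every eigenvalue of the quadratic form $g\mapsto u(g)^\top Gu(g)$ is at most $V/(2p)$. At most $d$ of them are positive, since the form vanishes on a subspace of codimension at most $d$. Its trace is
$$\sum_a\mu_a(e_a-\mu)^\top G(e_a-\mu)=1-\mu^\top G\mu=V.$$
Thus $V\le dV/(2p)<V$, a contradiction.

### Step 2: bounding the entropy

We have $\partial_a\Phi+1=-\ln\mu_a+2p(G\mu)_a/V$. If $\mu_a=1/d>\mu_b$, then mass can be moved from $a$ to $b$, so $\partial_b\Phi\le\partial_a\Phi$. By Step 1, the largest partial derivative is therefore attained at a coordinate equal to $1/d$. Bound it using (8), and compare it with the $\mu$-average of the partial derivatives. This gives
$$H+\frac{2p(1-V)}V\le\ln d+\frac{2p(1-v)}V,$$
that is, $H\le\ln d+2p(1-v/V)$.

### Wrap-up

At the uniform vector $\Phi$ equals $\ln(2t)$, so $\ln(2t)\le H-p\ln V$. As $H\le\ln(2t)$, this forces $V\le1$. By Step 2,
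$$\ln(2t/d)\le p\,\psi(V),\qquad\text{where }\ \psi(V)=2-2v/V-\ln V.$$
The function $\psi$ increases up to $2v$ and decreases afterwards. There are two cases.

- If $v\ge1/2$, then $\psi(V)\le\psi(1)=2(1-v)\le\ln\frac{2-v}v$, by the inequality $2z\le\ln\frac{1+z}{1-z}$ for $0\le z<1$.
- If $v<1/2$, then $\psi(V)\le\psi(2v)=\ln\frac e{2v}\le\ln\frac{2-v}v$, since $e/2<3/2$.

Moreover $2-v\le(1+\varepsilon)(1+1/d)$ and $\frac{1+\varepsilon}{1-\varepsilon}=1+1/\gamma$. Letting $p\downarrow d/2$, we conclude that
$$2t\le d\Big(\frac{d+1}{d-1}\Big)^{d/2}\Big(1+\frac1\gamma\Big)^{d/2}\le3d\Big(1+\frac1\gamma\Big)^{d/2}.$$

### The remaining bounds

**The lower bound in (a).** Take a maximal set $P$ of unit vectors with $|\langle x,y\rangle|<\varepsilon$ for distinct $x,y\in P$. It is finite, and suitable multiples of the functions $\langle x,\cdot\rangle$ show by (2) that it is $\gamma$-independent. By maximality, the sets $\{u:|\langle x,u\rangle|\ge\varepsilon\}$, for $x\in P$, cover the unit sphere.

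For uniform $u$ on the sphere, $1-\langle x,u\rangle^2$ has density proportional to $z^{(m-3)/2}(1-z)^{-1/2}$ on $(0,1)$. The substitution $z=(1-\varepsilon^2)z'$ shows that each set of the cover has measure at most $(1-\varepsilon^2)^{(m-1)/2}$. The bound follows from $1/(1-\varepsilon^2)=1+1/(4\gamma(1+\gamma))$.

**Part (b).** Now let $d=\lceil2m/\gamma^2\rceil\le3m/\gamma^2$. For $\gamma\ge1$,
$$2\binom{m+d}d\le\big(2e(1+m/d)\big)^d\le(2e+e\gamma^2)^d\le(1+2\gamma)^{2d}.$$
Lemma 2 gives $N\le(1+2\gamma)^{2d}\le(1+2\gamma)^{6m/\gamma^2}$.

**Part (c).** Choose a prime $q\in[\sqrt m/2,\sqrt m]$ and let $d=\lfloor q/(2+\gamma)\rfloor$. It suffices to prove $N\ge q^{d+1}$. If $d=0$, the standard basis gives $N\ge m\ge q$.

Otherwise, take the indicator vectors in $\mathbb R^{q^2}\subseteq\mathbb R^m$ of the graphs of the $q^{d+1}$ polynomials of degree at most $d$ over $\mathbb F_q$. Each has squared norm $q$, and two different ones have inner product in $[0,d]$. For such a vector $x$, the function $2\langle x,\cdot\rangle/d-1$ lies in $[-1,1]$ on the others and is at least $3+2\gamma$ at $x$. By (2), the set is $\gamma$-independent. ∎

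## E Proof of Theorem 3

For a finite set $P$, the points within relative distance $\gamma$ of a subset of $P$ form a bounded set. By Lemma 1, we may therefore combine clusterings of margin $\gamma$ on sufficiently distant translates of $P$, using different labels on each translate. The result again has margin $\gamma$.

**The term $\min(n,kN)$.** Let $X$ consist of $k-1$ distant translates of a $\gamma$-independent set of size $\min(N,\lfloor n/(k-1)\rfloor)$. Then $\frac12\min(n,kN)\le|X|\le n$. Let $\mathcal C$ have the translates as its clusters, with $C_k$ empty. For $x\in X$, let $\mathcal C^x$ be obtained by moving $x$ to $C_k$. By independence, all these clusterings have margin $\gamma$.

With the same random choices, the executions on $\mathcal C$ and $\mathcal C^x$ coincide unless $x$ is queried. The first outputs $\mathcal C$ with probability at least $2/3$, and the second with probability at most $1/3$. So on $\mathcal C$ each point is queried with probability at least $1/3$, and the expected cost is at least $|X|/3$.

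**The term $\Lambda$.** Let $a=\lfloor m/2\rfloor$, $b=\lfloor k/2\rfloor$, $\ell=\lfloor n/(ab)\rfloor$ and $\beta=2+\gamma$. Let $P$ consist of the points
$$x_{j,t}=\beta^te_{2j-1}+\beta^{-t}e_{2j},\qquad j\in[a],\ t\in[\ell].$$
For any $t_1,\dots,t_a\in\{0,\dots,\ell\}$, split $P$ into $P^-=\{x_{j,t}:t\le t_j\}$ and $P^+=P\setminus P^-$.

If $x_{j,t}\in P^+$, consider the function $y\mapsto2\beta^{1-t}y_{2j-1}-1$. It lies in $[-1,1]$ on $P^-$ and equals $2\beta-1>1+2\gamma$ at $x_{j,t}$. If $x_{j,t}\in P^-$, the function $y\mapsto2\beta^{t+1}y_{2j}-1$ does the same for $P^+$. By (2) and Lemma 1, every such split has margin $\gamma$.

Let $X$ consist of $b$ distant translates of $P$, each with its own two labels. This gives $2^I$ clusterings of margin $\gamma$ on at most $n$ points, where $I=ab\log_2(\ell+1)$. Since $ab\ge km/9$ and $\ell+1\ge4n/(km)\ge4$, we have $I\ge2$ and $I=\Omega(\Lambda)$.

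Suppose the algorithm makes at most $q$ queries in expectation on each of these clusterings. Stop it if it tries to exceed $6q$ queries. By Markov's inequality it still succeeds with probability at least $1/2$. Some fixing of its random choices therefore succeeds on at least $2^{I-1}$ clusterings. Each point has only two possible labels, so the resulting decision tree has at most $2^{6q}$ leaves. Hence $q\ge(I-1)/6=\Omega(\Lambda)$.

The larger of the two bounds is at least half their sum, which proves the theorem. ∎
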